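# Lower Bounds for Pigeonhole Subsampling in Large Crossed Mixed Effects Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The pigeonhole stochastic gradient Langevin dynamics (PSGLD) of Zhang and Li fits a crossed mixed effects model from random submatrices of constant size. We study how large these blocks must be, in the worst case over bounded $n\times n$ tables with one covariate and a truncated parameter space. For each $k\le cn$ we construct two dense tables whose posteriors give opposite signs to the regression coefficient, but which no algorithm can distinguish from $n^{c\sqrt{n/k}}$ independent unlabelled $k\times k$ blocks. With polynomially many such blocks, each must therefore cover a constant fraction of the table. A variant of the construction contradicts the convergence theorem for PSGLD, when its covariate condition is imposed on nonempty blocks and its latent chains restart at each iteration. We also show that nearly unbiased block gradients first exist at side $\sqrt n$, and that their optimal log second moment is of order $n/k$, both up to logarithmic factors. For sparse tables with at most $d\le\sqrt n$ observations per row and column and a fixed parameter box, the smallest workable side is of exact order $\sqrt d\log n$.

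## 1 Introduction

Rating data form large tables with a row for each customer, a column for each product, and many empty cells. A standard description of the $N$ observed cells is the crossed mixed effects model
$$y_{ij}=x_{ij}b+\alpha_i+\beta_j+e_{ij},\tag{1}$$
where $\alpha_i,\beta_j,e_{ij}$ are independent centred normal variables with variances $\sigma_\alpha^2,\sigma_\beta^2,\sigma_e^2$. The shared effects make the likelihood expensive to evaluate. Moment estimators (Gao and Owen, 2020), backfitting (Ghosh et al., 2022) and collapsed Gibbs samplers (Papaspiliopoulos et al., 2020) reduce the cost, but they all sweep through the whole table.

Zhang and Li (2022) proposed to avoid these sweeps. Their PSGLD combines the Langevin algorithm of Welling and Teh (2011) with row and column sampling in the manner of Owen (2007). Their Theorem 1 asserts that blocks of constant size give total variation error $O(N^{-\zeta})$, for any $\zeta>0$, after polynomially many iterations. This requires a dense table, a warm start and an inverse polynomial Cheeger constant, but it does not require the data to follow (1). They suggest that better analysis or other dynamics could make the method faster.

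We ask what any method based on such blocks can achieve. All our results are worst-case statements about bounded $n\times n$ tables with one covariate.

First, we consider arbitrary algorithms that see independent $k\times k$ blocks without their row and column indices. For $k\le cn$, they need $n^{c\sqrt{n/k}}$ blocks merely to find the posterior sign of $b$ on dense tables. For $k\le cn^{1/3}\log^{2/3}n$, no number of blocks suffices (Theorem 1). A variant gives a counterexample to the theorem of Zhang and Li, under the reading specified in Section 4 (Theorem 2).

Second, we determine the price of removing the bias of block gradients, up to logarithmic factors. A nearly unbiased gradient requires $k\ge c\sqrt{n\log n}$. For $k\le n/22$ it also has second moment at least $n^{cn/k}$ on some table (Theorem 3). An extrapolated block likelihood nearly attains both bounds (Theorem 4).

Third, for tables with at most $d\le\sqrt n$ observations per row and column and a fixed parameter box, we obtain matching bounds over all algorithms that use unlabelled blocks. The threshold side is of order $\sqrt d\log n$. Between this threshold and $k=cn/d^2$, the number of blocks needed is $(n/k)^{\Theta(\sqrt d\log n)}$ (Theorem 5).

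The closest lower bounds in Bayesian computation are those of Johndrow et al. (2020). For models such as generalized linear models, they show that subsampling chains have nearly linear cost, and they leave open models whose naive cost is superlinear. Our bounds concern such a model and are superpolynomial.

Long cycles are a known obstruction to learning a graph from small pieces (Spinoza and West, 2019; Klusowski and Wu, 2020; McGregor and Sengupta, 2022; Jin et al., 2023). Moving a twist to an unobserved place is an idea of Cai et al. (1992). In model (1), however, the random effects distribution damps influence along an ordinary cycle exponentially. We use thickened cycles, which slow the damping and still remain hidden.

The exponent in Theorem 3 parallels that of lossy population recovery (Polyanskiy et al., 2017), and its threshold parallels the small-error degree bound of Buhrman et al. (1999). Its proof uses the interpolation nodes of Špalek (2008). Extrapolation in the sample size is the idea behind the higher-order jackknife; see Jiao and Han (2020), and Liu and Schäfer (2026) for debiasing in sketched ridge regression. For arbitrary missing patterns we combine it with a second extrapolation, in the variance components.

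Section 2 fixes the notation, Section 3 constructs the estimator, Section 4 states the theorems, and Section 5 discusses their scope. The Supplementary Material contains the proofs.

## 2 Model Setup and Sampling Scheme

A *table* $D$ is an $n\times n$ array in which each cell is either missing or holds a pair $(x_{ij},y_{ij})\in[-3,3]^2$. Throughout, $n$ is a sufficiently large multiple of 8. A *line* is a row or a column.

Let $x,y\in\mathbb R^N$ list the observed values, and let $Z_\alpha,Z_\beta$ be the $N\times n$ row and column incidence matrices. Put
$$u=\frac{\sigma_\alpha^2}{\sigma_e^2},\qquad v=\frac{\sigma_\beta^2}{\sigma_e^2},\qquad K=uZ_\alpha Z_\alpha^\top+vZ_\beta Z_\beta^\top,\qquad V(u,v)=(I+K)^{-1}.$$
The parameter is $\theta=(b,\eta_\alpha,\eta_\beta,\eta_e)$, where each $\eta$ is the logarithm of a variance. Up to a constant, the log-likelihood is
$$\mathcal L(\theta)=-\tfrac12\left\{N\eta_e+\log\det(I+K)+e^{-\eta_e}(y-bx)^\top V(y-bx)\right\}.\tag{2}$$

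Following Zhang and Li, we use a flat prior for $b$ and fixed inverse gamma priors for the variances. We write $\Pi_D$ for the posterior restricted to a box $\Theta$. This is either a *fixed box* $[-B,B]^4$ or, for the dense tables defined below, their *sieve*
$$|b|\le B_0\log N,\quad |\eta_\alpha|\le A_1\log\log N,\quad|\eta_\beta|\le B_1\log\log N,\quad|\eta_e|\le E_1\log\log N.$$

Let $\kappa\ge1$ be the maximum of $u$ and $v$ over $\Theta$. It is constant for a fixed box and a power of $\log N$ for the sieve. Each first or second $\eta$-derivative of the covariance $\Sigma=\sigma_e^2V^{-1}$ lies between $0$ and $\Sigma$. Hence the gradient and Hessian of $\mathcal L$ have norm at most $Nn^{o(1)}\le n^3$ on $\Theta$.

**Assumption 1.** The table has $N\ge n^2/4$, no empty line, and $|x_{ij}|=1$ in every observed cell.

We call such tables *dense*. They satisfy Assumptions 1 and 2 of Zhang and Li. They also satisfy their Assumption 3 on every nonempty block, where the average of $x_{ij}^2$ equals one. That average is undefined on empty blocks. Forbidding empty blocks of a fixed size would force $N/n^2\to1$, by the Kővári–Sós–Turán theorem, and so would exclude the intended applications.

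To draw a *block*, permute the rows and columns independently and uniformly, and reveal the leading $k\times k$ array. A *pigeonhole algorithm* receives $n$, $N$ and $T$ independent blocks, without the permutations. It may use unlimited time and memory, and it outputs a random $\theta$. Its *error* is the total variation distance between the law of that output and $\Pi_D$.

A *$k$-cross* reveals the first $k$ rows and the first $k$ columns of the permuted table in full. It contains a block of any size $r\times c$ with $\min(r,c)\le k$.

## 3 Extrapolated Likelihood for Crossed Mixed Effects Models

Section 3.3 of Zhang and Li writes the block gradient and the full gradient as integrals over the random effects, and then compares the integrands. But one integral conditions on the block and the other on the whole table. Unbiasedness, which their convergence proof uses, therefore does not follow.

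By (2), it suffices to estimate $V(u,v)$. We do so in two steps. When $u$ and $v$ are small, the expectation of a rescaled block version of $V$ is nearly a polynomial in the inverse sampling rate, and we extrapolate it to rate one. We then extrapolate from small variance ratios to the actual ones.

Given an accuracy exponent $A\ge1$, set
$$\omega=6n/k,\qquad J=\lceil10^9\kappa\omega(A+1)^2\log^2n\rceil,\qquad\Lambda=10^9\kappa\omega J.$$
For indices $i,j,l\in\{0,\dots,J\}$, set
$$t_i=\frac1{1+\omega(1+i/J)},\qquad\lambda_i=\prod_{j\ne i}\frac{J+j}{j-i},\qquad\Lambda_l=\Lambda\left(1+\frac lJ\right).\tag{3}$$
Let $\gamma_0,\dots,\gamma_J$ be the coefficients constructed in Lemma S.6.

> **Algorithm 1. Extrapolated log-likelihood from one block**
>
> **(a) Thin the block.** Draw independent $R_i,C_i\sim\mathrm{Bin}(n,t_i)$. Let $V_{ij}$ be the matrix $V$ computed from the first $R_i$ rows and $C_j$ columns of the block, padded with zeros. Set $V_{ij}=0$ if $\max(R_i,C_j)>k$.
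>
> **(b) Extrapolate.** Define
> $$\widehat V(u,v)=\sum_{l,i,j}\frac{\gamma_l\lambda_i\lambda_j}{t_it_j}\,V_{ij}\!\left(\frac{u}{\Lambda_lt_j},\frac{v}{\Lambda_lt_i}\right).$$
>
> **(c) Return**, with $G=\lceil n^A\rceil$,
> $$\widehat{\mathcal L}(\theta)=-\frac12\left\{N\eta_e+\sum_{i=1}^G\frac{N-\operatorname{tr}\widehat V(iu/G,iv/G)}{i}+e^{-\eta_e}(y-bx)^\top\widehat V(u,v)(y-bx)\right\}.$$

The output depends on the table only through $N$ and the unlabelled block. Difference quotients of $\widehat{\mathcal L}$ give a stochastic gradient. The construction is meant to test the sharpness of the lower bounds, and its constants are far too large for practical use.

## 4 Complexity Analysis of Pigeonhole Algorithms

**Theorem 1.** *Let $\Theta$ be the sieve. There are absolute constants $c_1,c_2>0$ such that, for every $1\le k\le c_1n$, there are dense tables $D^+,D^-$ with the following properties.*

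*(i) They have the same missing pattern and covariates, their responses lie in $\{-1,0,1,3\}$, and*
$$\Pi_{D^+}(b>0)=\Pi_{D^-}(b<0)\ge1-1/n.$$

*(ii) The laws of their $k$-crosses are within $n^{-2c_2\sqrt{n/k}}$ in total variation.*

*(iii) These laws are identical if $k\le c_1n^{1/3}\log^{2/3}n$.*

*Consequently, every pigeonhole algorithm with $T\le n^{c_2\sqrt{n/k}}$ has error at least $1/2-o(1)$ on one of the two tables, even if it receives crosses. In case (iii) this holds for every $T$.*

An algorithm with $T\le n^a$ and error at most $1/4$ on all dense tables therefore needs $k\ge\min(c_1,c_2^2/a^2)\,n$. This order is sharp, because one block of side $n$ determines the posterior. Preconditioning, momentum and longer latent chains do not affect the bound, as long as they use only unlabelled blocks.

A warm start carries information about the data, so the convergence theorem for PSGLD needs a separate argument. Let $\rho$ be the Cheeger constant of $\Pi_D$, the largest number such that
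$$\liminf_{\delta\downarrow0}\frac{\Pi_D(\mathcal A_\delta)-\Pi_D(\mathcal A)}{\delta}\ge\rho\min\{\Pi_D(\mathcal A),1-\Pi_D(\mathcal A)\}$$
for all measurable $\mathcal A$, where $\mathcal A_\delta$ is the $\delta$-neighbourhood of $\mathcal A$. An initial law is $\lambda$-warm if it is at most $\lambda\Pi_D$. For step sizes $\epsilon\asymp\min(\rho^2,1)N^{-4(1+\zeta)}$ and $\log T\asymp\log N$, Theorem 1(i) of Zhang and Li asserts
$$\|\Pi_T-\Pi_D\|_{\rm TV}\le\lambda(1-C\rho^2\epsilon)^T+C'N^{-\zeta}.\tag{4}$$

We read $\Pi_T$ as the law of the last iterate, or of a uniformly chosen iterate. (The empirical measure itself is atomic, and so is always at distance one.) As in the transition kernel used in their proof, the latent draws depend only on the current parameter and block. We include their loop, in which all empty lines of a block are repeatedly replaced by uniformly drawn lines.

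**Theorem 2.** *Let $\Theta$ be the sieve. Fix $\zeta>0$ and a block side $r\ge2$. There are dense tables $D^+,D^-$ whose posteriors have a common Cheeger constant $\rho\ge N^{-9}$ and a common 2-warm start $\nu_0$, with the following property. Run PSGLD as just described on both tables from $\nu_0$, with the same step sizes and latent chain length, and with $T$ at most a fixed power of $N$. Then, for at least one $D\in\{D^+,D^-\}$,*
$$\|\Pi_T-\Pi_D\|_{\rm TV}\ge N^{-\zeta/2}.$$

Taking $T$ to be a large power of $N$ contradicts (4), with their Assumption 3 read as in Section 2.

We next ask whether the gradient can be corrected. A *block gradient* is any function of $\theta$, $n$, $N$, one block and independent random numbers. In the next theorem it may also use the indices of the block.

**Theorem 3.** *Let $\theta=0$, so that $b=0$ and all variances equal one. Suppose a block gradient $g$ satisfies $|\mathbb Eg-\partial_b\mathcal L(0)|\le n^{3/4}$ on every dense table. Then, for an absolute constant $c_3>0$:*

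*(i) $k\ge c_3\sqrt{n\log n}$;*

*(ii) if $k\le n/22$, then $\mathbb Eg^2\ge n^{c_3n/k}$ on some dense table.*

The tolerance is generous. On the designs used in the proof, this score has standard deviation at most $\sqrt n$ under the model.

**Theorem 4.** *Consider either dense tables with the sieve, or all tables with a fixed box. For each $\zeta>0$ there is a constant $C_\zeta$ such that the following holds whenever $C_\zeta\sqrt{\kappa n}\log n\le k\le n$. Put $H=\exp\{C_\zeta\kappa(n/k)\log^2n\}$.*

*(i) There is a block gradient with norm at most $H$ whose bias for $\nabla\mathcal L(\theta)$ is at most $n^{-\zeta}$ at every $\theta\in\Theta$.*

*(ii) There is a pigeonhole algorithm with $T\le H$ and error at most $n^{-\zeta}$.*

For a fixed box, the smallest side admitting a nearly unbiased gradient thus lies between constant multiples of $\sqrt{n\log n}$ and $\sqrt n\log n$. Where both theorems apply, the optimal log second moment lies between constant multiples of $(n/k)\log n$ and $(n/k)\log^2n$.

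For sparse tables the bounds match for arbitrary pigeonhole algorithms.

**Theorem 5.** *Let $\Theta$ be a fixed box and let $2\le d\le\sqrt n$. Let $T^*$ be the least $T$ for which some pigeonhole algorithm has error at most $1/4$ on all tables with at most $d$ observations per line. There are constants $c,C>0$, depending only on the box, such that:*

*(i) $T^*=\infty$ if $k\le c\sqrt d\log n$;*

*(ii) $T^*\ge(n/k)^{c\sqrt d\log n}$ if $k\le cn/d^2$;*

*(iii) $T^*\le(Cn/k)^{C\sqrt d\log n}$ if $k\ge C\sqrt d\log n$.*

## 5 Discussion

Density of the table does not ensure that small blocks determine the posterior. Our hard tables are deterministic and have discrete responses, as the assumptions of Zhang and Li allow. Those in Theorems 1, 2 and 5 also have disconnected designs. The results do not say that PSGLD is inaccurate on any particular real data set. They show that a guarantee needs further assumptions on the data, or an algorithm that uses more than unlabelled blocks, for instance by tracking individual rows and columns across iterations.

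Two gaps remain for unrestricted algorithms on dense tables. The exponent of $n/k$ in $\log T$ lies between $1/2$ and $1$. The smallest side for which some finite $T$ suffices lies between $n^{1/3}$ and $n^{1/2}$, up to logarithms. By Theorem 3, averaging nearly unbiased block gradients cannot substantially improve the upper ends of these ranges.

# Supplementary Material

## S1 Proof of Theorem 1

### S1.1 Construction of the Tables

Take positive integers $m\le n^{2/3}$, $\ell$ and $M$. Put $L=4\ell$, suppose that $MmL\le n/2$, and let $n_0=n-MmL$. The tables $D^\pm$ consist of a core and $M$ pairs of rings, placed on disjoint sets of lines. All other cells are missing.

The *core* is a complete $n_0\times n_0$ array. Choose $f,g\in\{\pm1\}^{n_0}$ orthogonal to each other and to the constant vector. In both tables set
$$x_{ij}=f_i,\qquad y_{ij}=g_i+g_j+g_ig_j.$$

A *ring* has layers $0,\dots,L-1$, indexed modulo $L$. Each even layer consists of $m$ rows and each odd layer of $m$ columns. *Tile* $l$ consists of the $m^2$ cells between layers $l$ and $l+1$, all of which are observed. The two rings of a pair carry the signs $s=1$ and $s=-1$. In the ring with sign $s$ of $D^\pm$:

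- $x=s$ on tile $0$, and $x=1$ on the other tiles;
- $y=\pm s$ on tile $2\ell$, and $y=0$ on the other tiles.

Both tables are dense, and the rings contain $2MLm^2\le nm$ cells.

### S1.2 Technical Lemmas

Write $y^\pm$ for the responses, and put $h=x^\top Vy^+$ and $\mathcal I=x^\top Vx$.

**Lemma S.1.** *For all $u,v>0$ we have $x^\top Vy^-=-h$ and*
$$\frac{2Mm^2}{L}\exp\left\{-\frac{L}{\sqrt{m\min(u,v)}}\right\}\le h\le2Mm^2,\qquad\frac{n_0^2}{1+un_0}\le\mathcal I\le\frac nu+nm.$$

*Proof.* The matrix $V$ is block diagonal over the core and the rings. On the core, $x$ is an eigenvector of $K$ with eigenvalue $un_0$, and it is orthogonal to $y$. So the core contributes $n_0^2/(1+un_0)$ to $\mathcal I$ and nothing to $h$. Together with $0\preceq V\preceq I$, this gives the identity and the bounds on $\mathcal I$.

Let $w_l=u$ for even $l$ and $w_l=v$ for odd $l$. On a ring, $K$ maps the vector with value $(-1)^l\phi_l$ on tile $l$ to the vector with value $(-1)^l(\Delta\phi)_l$, where
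$$(\Delta\phi)_l=mw_l(\phi_l-\phi_{l-1})+mw_{l+1}(\phi_l-\phi_{l+1}).$$
Let $\phi$ solve $\phi_l+(\Delta\phi)_l=\mathbf 1(l=2\ell)$. The ring with sign $s$ contributes
$$sm^2\Big\{s\phi_0+\sum_{l\ne0}(-1)^l\phi_l\Big\}$$
to $h$. Summing over the rings gives $h=2Mm^2\phi_0$.

The matrix $I+\Delta$ is irreducible and strictly diagonally dominant, with nonpositive off-diagonal entries, so $\phi>0$. Summing the equations gives $\sum_l\phi_l=1$. Dividing $(\Delta\phi)_l\ge-\phi_l$ by $\phi_l$ and summing gives
$$\sum_lmw_l\frac{(\phi_l-\phi_{l-1})^2}{\phi_l\phi_{l-1}}\le L.$$
Since $(a-a')^2/(aa')\ge\log^2(a/a')$ for $a,a'>0$, the Cauchy–Schwarz inequality yields
$$\sum_l|\log(\phi_l/\phi_{l-1})|\le L/\sqrt{m\min(u,v)}.$$
The bounds on $h$ follow because $1/L\le\max_l\phi_l\le1$. ∎

Block diagonality also shows that $y^\top Vy$ is the same for both tables. By (2), the two posteriors are therefore mirror images under $b\mapsto-b$. Conditionally on the variances, $b\sqrt{\mathcal I}/\sigma_e$ has the law
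$$\mathcal N(\pm z,1),\qquad z=\frac{h}{\sigma_e\sqrt{\mathcal I}},\tag{S.1}$$
restricted to a symmetric interval. This interval contains $[-2,2]$, because $\mathcal I\ge n^{1-o(1)}$.

If $z\ge2$, the wrong sign has conditional probability at most $e^{1/2-z}$. Indeed, with $\varphi$ the standard normal density, $\mathcal N(z,1)$ gives mass at most $\varphi(z)$ to $(-\infty,0]$ and at least $\varphi(z-1)$ to $[1,2]$.

**Lemma S.2.** *On the sieve, $\Pi_{D^\pm}\{\min(u,v)<1/192\}\le3\cdot2^{-n/5}$.*

*Proof.* Put $y_b=y-bx$. Differentiation gives
$$2\partial_{\eta_\alpha}\mathcal L=-\operatorname{tr}(uZ_\alpha Z_\alpha^\top V)+\sigma_\alpha^2\|Z_\alpha^\top\Sigma^{-1}y_b\|^2.$$
The trace is at most $n$. On the core rows,
$$Z_\alpha^\top\Sigma^{-1}y_b=\frac{n_0(g-bf)}{\sigma_e^2+n_0\sigma_\alpha^2}.$$
Hence the second term is at least $(1-o(1))n_0/\sigma_\alpha^2$, uniformly on the sieve.

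The log prior has gradient of norm at most $n^{o(1)}$. So the log posterior has $\eta_\alpha$-derivative at least $n/5$ wherever $\sigma_\alpha^2\le1/4$. Translating $\eta_\alpha$ by $\log2$ shows that $\{\sigma_\alpha^2\le1/8\}$ has probability at most $2^{-n/5}$. The same argument applies to $\sigma_\beta^2$, with $g$ in place of $g-bf$.

Next,
$$2\partial_{\eta_e}\mathcal L=-\operatorname{tr}V+\|Vy_b\|^2/\sigma_e^2.$$
Here $\operatorname{tr}V\ge N-2n$, and Lemma S.1 gives
$$\|Vy_b\|^2\le2\|y\|^2+2b^2\mathcal I\le(6+o(1))N.$$
So the log posterior has $\eta_e$-derivative at most $-n/5$ wherever $\sigma_e^2\ge12$. Thus $\{\sigma_e^2\ge24\}$ also has probability at most $2^{-n/5}$. Outside these three events, $u,v\ge1/192$. ∎

**Lemma S.3.** *The laws of the $k$-crosses of $D^+$ and $D^-$ are within $n(4mk/n)^\ell$ in total variation. They coincide if $\ell>2k$.*

*Proof.* Call the first $k$ rows and the first $k$ columns *drawn*. In a pair of rings, call $l$ *hidden* if neither ring has a drawn line in layer $l$ or layer $l+1$. Call the permutations *good* if every pair has hidden indices
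$$l_1\in\{1,3,\dots,2\ell-1\},\qquad l_2\in\{2\ell+1,2\ell+3,\dots,4\ell-1\}.$$

Each list corresponds to $\ell$ disjoint sets of $4m$ lines. Any $\ell$ specified lines are all drawn with probability at most $(k/n)^\ell$. So the permutations fail to be good with probability at most $2M(4mk/n)^\ell$. They are always good if $\ell>2k$.

For good permutations, take the least such $l_1,l_2$ in each pair. Exchange the corresponding lines of its two rings in layers $l_1+1,\dots,l_2$. This preserves the hidden indices, so it defines an involution on the good permutations.

The exchange swaps the two copies of tile $2\ell$ and fixes the two copies of tile $0$. All other tiles carry the same values in both rings. It therefore turns $D^+$ into $D^-$, except in the cells between layers $l_a$ and $l_a+1$ for $a=1,2$. None of those cells lies in a drawn line. The involution preserves the uniform measure, so it couples the two crosses exactly on the good event. ∎

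### S1.3 Completion of the Proof

Let $c_0=10^{-3}$ and $k_0=n^{1/3}\log^{2/3}n$. Choose
$$m=\left\lfloor\frac{n}{\max(16k,k_0)}\right\rfloor,\qquad\ell=\lfloor c_0\sqrt m\log n\rfloor,\qquad M=\left\lfloor\frac{n}{2mL}\right\rfloor.$$
Then $mL\le4c_0n$, so $M\ge n/(4mL)$. When $\min(u,v)\ge1/192$, Lemma S.1 gives
$$h\ge\frac{nm}{2L^2}\,n^{-0.06}\ge\frac{n^{0.94}}{\log^2n},\qquad\mathcal I\le193\,n^{5/3}.$$
Hence $z\ge n^{0.1}$. Part (i) follows from (S.1) and Lemma S.2.

Take $c_1\le c_0/3$. If $k\le c_1k_0$, then $\ell=(1+o(1))c_0k_0>2k$, and Lemma S.3 proves (iii).

If $c_1k_0<k\le c_1n$, then $m\ge\lfloor c_1n/k\rfloor\ge c_1n/(2k)$. Also $m\ge\lfloor1/(16c_1)\rfloor$, so $\ell\ge2\log n$ once $c_1$ is small enough. The bound of Lemma S.3 is then at most $n4^{-\ell}\le2^{-\ell}$, which proves (ii).

Finally, the output laws of an algorithm on the two tables differ by at most $T$ times the distance between the crosses. This is $o(1)$, whereas the posteriors differ by at least $1-2/n$. The triangle inequality completes the proof. ∎

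## S2 Proof of Theorem 2

Use the construction of Section S1.1 with
$$\xi=\min(\zeta/2,1/4),\qquad m=1,\qquad\ell=\lceil\log\log n\rceil,\qquad M=\lceil n^{1/2-\xi}\rceil.$$

**Step 1: The posteriors overlap but differ.** By Lemma S.1, $\mathcal I=n^{1+o(1)}$ and $z\le n^{-\xi+o(1)}$ on the sieve. Also $z\ge n^{-\xi-o(1)}$ when $\min(u,v)\ge1/192$.

The two posteriors give the same marginal law to the variances. Their conditional laws (S.1) are at distance of order $z$. By Lemma S.2,
$$\|\Pi_{D^+}-\Pi_{D^-}\|_{\rm TV}=n^{-\xi+o(1)}.\tag{S.2}$$
The normalized minimum of the two densities is therefore a common 2-warm start $\nu_0$.

**Step 2: The two runs nearly coincide.** In the replacement loop, a line with an observation in the current block is never removed afterwards. So once a pass replaces no rows, no later pass replaces rows. The same holds for columns.

Suppose a pass replaces both a row and a column. With probability at least $3^{-2r}$, all replacements lie in the core, and the loop then stops. Hence, except with superpolynomially small probability, an iteration examines at most $k=\lceil\log^3n\rceil$ rows or at most $k$ columns.

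Order the lines by first appearance. Such an iteration reads only cells of one $k$-cross, and can be simulated from it. Lemma S.3 bounds the distance between the crosses by $n(4k/n)^\ell$, which is also superpolynomially small.

For polynomial $T$, the laws of the two runs are therefore closer than any power of $1/n$. By (S.2), one of them has error at least $n^{-\xi-o(1)}\ge N^{-\zeta/2}$.

**Step 3: The Cheeger constant.** The constant is common to both posteriors by symmetry. Let $\pi$ be either density, and put $\tau_\alpha=\sigma_e^2+n_0\sigma_\alpha^2$ and $\tau_\beta=\sigma_e^2+n_0\sigma_\beta^2$. Decomposing into row, column and interaction eigenspaces, the core contributes
$$(n_0-1)^2\eta_e+n_0^2e^{-\eta_e}+(n_0-1)\log(\tau_\alpha\tau_\beta)+\frac{n_0^2(1+b^2)}{\tau_\alpha}+\frac{n_0^2}{\tau_\beta}+\log(\tau_\alpha+\tau_\beta-\sigma_e^2)$$
to $-2\mathcal L$. On the sieve, the gradient of this expression differs by at most $n^{o(1)}$ from that of
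$$U=(n_0-1)^2\eta_e+n_0^2e^{-\eta_e}+n_0\{\eta_\alpha+(1+b^2)e^{-\eta_\alpha}\}+n_0\{\eta_\beta+e^{-\eta_\beta}\}.$$
The prior and each ring contribute gradients of norm at most $n^{o(1)}$. Thus
$$\|\nabla(2\log\pi+U)\|\le n^{1/2-\xi+o(1)}.\tag{S.3}$$

Let $\theta^*=(0,0,0,2\log\{n_0/(n_0-1)\})$. Contract $b,\eta_\alpha,\eta_\beta,\eta_e$ towards $\theta^*$ in this order, each by a factor that falls linearly from $1$ to $n^{-4}$ in unit time. This defines affine maps $\Psi_t:\Theta\to\Theta$, $0\le t\le4$, with Jacobians at least $n^{-16}$.

When the moving coordinate is at distance $s$ from its target, the outward derivative of $U$ is at least $n^{1-o(1)}\min(s,1)-1$. For $\eta_\alpha$ this uses the fact that $b$ has already been contracted. By (S.3), $-2\log\pi$ decreases while $s\ge n^{-1/2}$, and rises by at most one in the rest of that stage.

Hence $\pi(\Psi_t\theta)\ge e^{-2}\pi(\theta)$. The image of $\Pi_D$ under every $\Psi_t$ is therefore at most $e^2n^{16}\Pi_D$.

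For Lipschitz $F$, integration along these paths gives
$$\int|F-F\circ\Psi_4|\,d\Pi_D\le4e^2n^{16}\operatorname{diam}(\Theta)\int\|\nabla F\|\,d\Pi_D.$$
On the small box $\Psi_4\Theta$, the density $\pi$ varies by at most a factor two. Let $\bar F$ be the Lebesgue average of $F$ on that box. The $L^1$ Poincaré inequality for a box gives
$$\int|F\circ\Psi_4-\bar F|\,d\Pi_D\le e^2n^{16}\int_{\Psi_4\Theta}|F-\bar F|\,d\Pi_D\le2e^2n^{16}\int\|\nabla F\|\,d\Pi_D.$$
So $\int|F-\bar F|\,d\Pi_D\le n^{17}\int\|\nabla F\|\,d\Pi_D$. Apply this to $F=(1-\operatorname{dist}(\cdot,\mathcal A)/\delta)_+$ and let $\delta\downarrow0$. We obtain $\rho\ge n^{-17}\ge N^{-9}$. ∎

## S3 Proof of Theorem 3

**Lemma S.4.** *There is an absolute constant $A_0\ge1$ such that, for every integer $J\ge2$ and even $t\ge2$, there are real numbers $w_0,\dots,w_{tJ^2}$ with*
$$\sum_i|w_i|\le A_0^t,\qquad\sum_iw_i\binom ij=0\quad(0\le j<tJ),\qquad\sum_i\frac{w_i}{i+2}\ge\frac{2^{-t}}{8A_0^2}.$$

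*Proof.* On the nodes $\{0,2\}\cup\{1^2,\dots,J^2\}$, take the divided difference weights $a_i\propto\prod_{i'\ne i}(i-i')^{-1}$, normalized by $a_0=1$. They annihilate polynomials of degree at most $J$. Moreover,
$$|a_{j^2}|=\frac{4}{|j^2-2|}\cdot\frac{J!^2}{(J-j)!(J+j)!}\le\frac4{|j^2-2|},\qquad|a_2|\le\prod_{j\ge2}(1-2/j^2)^{-1}.$$
So $\sum_i|a_i|\le A_0$ for an absolute constant $A_0$.

Put $a(z)=\sum_ia_iz^i$, and let $w_i$ be the coefficients of $a(z)^t$. This polynomial has a zero of order at least $tJ$ at one, which gives the first two claims. The last sum equals $\int_0^1za(z)^t\,dz$. The integrand is nonnegative, and $a(z)\ge1/2$ on $[0,1/(2A_0)]$. ∎

*Proof of Theorem 3.* For $S\subseteq\{2,\dots,n-1\}$, define a table with three groups of rows:

- $n/2$ complete rows, with $y=0$;
- $n/4$ rows observed in the columns $\{1\}\cup S$, with $y=x$;
- $n/4$ rows observed in the remaining columns, with $y=0$.

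In each group, $x=1$ on half of the rows and $x=-1$ on the other half. The table is dense, and $N=3n^2/4$ does not depend on $S$. At $\theta=0$, the vector $y$ is an eigenvector of $K$ with eigenvalue $|S|+1$. Therefore
$$\partial_b\mathcal L(0)=x^\top Vy=\frac n4\left(1-\frac1{|S|+2}\right).\tag{S.4}$$

Let $P_i$ be the joint law of the block, its indices and the auxiliary random numbers when $S$ is uniform among the sets of size $i$. Take a test function $\psi$ with $|\psi|\le1$, and let $F(S)$ be its expectation for a given $S$. Möbius inversion gives
$$F(S)=\sum_{B\subseteq S}\widehat F(B),\qquad\widehat F(B)=\sum_{B'\subseteq B}(-1)^{|B\setminus B'|}F(B').$$
The corresponding alternating sum of values of $\psi$ vanishes unless every column of $B$ is sampled. Averaging over $S$, we get
$$\int\psi\,dP_i=\sum_j\binom ijf_j,\qquad|f_j|\le(2k/n)^j,\qquad f_j=0\ \text{ for }j>k.\tag{S.5}$$

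Let $t$ be the largest even integer with $(2A_0)^t\le n^{1/8}$, so that $t\asymp\log n$. For any $J\ge2$ with $tJ^2\le n-2$, put $\mu=\sum_iw_iP_i$. By (S.4), Lemma S.4 and the bias assumption,
$$\left|\int g\,d\mu\right|\ge\frac{n2^{-t}}{32A_0^2}-A_0^tn^{3/4}\ge2A_0^t.\tag{S.6}$$

First take $J=\lfloor\sqrt{(n-2)/t}\rfloor$. If $k<tJ$, then (S.5) gives $\mu=0$, contradicting (S.6). Hence $k\ge\frac12\sqrt{tn}$, which proves (i).

For (ii), take $J=\lfloor n/(11k)\rfloor\ge2$. The bound just proved ensures that $tJ^2\le n-2$. By (S.5), the total mass of $|\mu|$ satisfies
$$\|\mu\|\le A_0^t\sum_{j\ge tJ}\left(\frac{2ek\,tJ^2}{nj}\right)^j\le A_0^t\,2^{1-tJ}.$$
The Cauchy–Schwarz inequality and (S.6) give
$$4A_0^{2t}\le\|\mu\|\int g^2\,d|\mu|\le A_0^{2t}\,2^{1-tJ}\max_S\mathbb Eg^2.$$
So $\max_S\mathbb Eg^2\ge2^{tJ}\ge n^{c_3n/k}$. ∎

## S4 Proof of Theorem 4

### S4.1 Technical Lemmas on Extrapolation

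We use the notation (3). The hypothesis on $k$ ensures that $k\ge20J$ and $1/t_i\le3\omega\le n$.

We need the moment generating function form of the matrix Bernstein inequality (Tropp, 2015, Section 6.6). Let $X_a$ be independent centred symmetric $n\times n$ matrices with $\|X_a\|\le\beta$ and $\|\sum_a\mathbb EX_a^2\|\le\beta$. Then
$$\mathbb E\operatorname{tr}\exp\Big(s\sum_aX_a\Big)\le ne^{s^2\beta}\qquad\text{for }|s|\le1/\beta.$$
Suppose $J\beta\le1$. Taking $s=\pm\sqrt{J/\beta}$ and using $x^J\le\{J/(e|s|)\}^Je^{|s|x}$ for $x\ge0$, we obtain
$$\mathbb E\Big\|\sum_aX_a\Big\|^J\le2n(J\beta)^{J/2}.\tag{S.7}$$

**Lemma S.5.** *Let $V_{[t]}$ be the matrix $V$, padded with zeros, after each row is retained independently with probability $t$. Then $\sum_i|\lambda_i|\le11^J$. For any missing pattern, any $u\ge0$ and any $0\le v\le1/(3\omega J)$,*
$$\Big\|\sum_i\frac{\lambda_i}{t_i}\,\mathbb EV_{[t_i]}(u,v/t_i)-V(u,v)\Big\|\le4n^5(363\,\omega Jv)^{J/2}.$$

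*Proof.* We have $\sum_i|\lambda_i|\le(2J)^J2^J/J!\le(4e)^J\le11^J$.

Write $(I+uZ_\alpha Z_\alpha^\top)^{-1}=\sum_aP_a$, where $P_a$ is supported on the cells of row $a$. Put $S_a=Z_\beta^\top P_aZ_\beta$. A row meets each column at most once, so $0\preceq S_a\preceq I$.

Let $W_a=1/t$ if row $a$ is retained and $W_a=0$ otherwise. Put $P(W)=\sum_aW_aP_a$. The Woodbury identity gives
$$t^{-1}V_{[t]}(u,v/t)=P(W)-vP(W)Z_\beta Q^{-1/2}(I+X)^{-1}Q^{-1/2}Z_\beta^\top P(W),\tag{S.8}$$
where
$$Q=I+v\sum_aS_a,\qquad B_a=vQ^{-1/2}S_aQ^{-1/2},\qquad X=\sum_a(W_a-1)B_a.$$
Since $0\preceq B_a\preceq vI$ and $\sum_aB_a\preceq I$, inequality (S.7) applies to $X$ with $\beta=v/t$, for each $t=t_i$.

In (S.8), replace $(I+X)^{-1}$ by $\sum_{j<J}(-X)^j$. The result is a matrix polynomial $\mathcal P(W)$ of degree at most $J+1$, and $\mathcal P(1,\dots,1)=V(u,v)$.

The omitted factor is $(-X)^J(I+X)^{-1}$. We have $\|P(W)\|\le n$, $\|Z_\beta\|^2\le n$ and $\|(I+X)^{-1}\|\le\|Q\|\le2n$. So the replacement changes (S.8) by at most $2n^4\|X\|^J$. The expectation of this bound is at most $4n^5(3\omega Jv)^{J/2}$.

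Finally, $\mathbb EW_a^j=t^{1-j}$ for $j\ge1$. Thus $\mathbb E\mathcal P(W)$ is a polynomial in $1/t$ of degree at most $J$, equal to $V(u,v)$ at $t=1$. The $\lambda_i$ are exactly the Lagrange weights that recover its value at one from its values at the points $1/t_i$. ∎

**Lemma S.6.** *There are coefficients $\gamma_l$ with $\sum_l|\gamma_l|\le44^J$ and*
$$\sup_{\mu\ge0}\Big|\frac1{1+\mu}-\sum_{l=0}^J\frac{\gamma_l}{1+\mu/\Lambda_l}\Big|\le2e^{-J/\sqrt\Lambda}.$$

*Proof.* We use a Chebyshev–Markov rational function (see Borwein and Erdélyi, 1995). With $z^2=-\mu$, put
$$\mathcal B(z)=\prod_l\frac{\sqrt{\Lambda_l}+z}{\sqrt{\Lambda_l}-z},\qquad\mathcal R(\mu)=\frac{\mathcal B(z)+\mathcal B(-z)}2.$$
The function $\mathcal R$ is rational in $\mu$ and bounded at infinity, with simple poles at the points $-\Lambda_l$. For $\mu\ge0$ we have $|\mathcal B(z)|=1$, so $|\mathcal R(\mu)|\le1$. Also $\mathcal R(-1)\ge\max\{1,\frac12e^{J/\sqrt\Lambda}\}$.

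Define the $\gamma_l$ by the partial fraction expansion
$$\frac{1-\mathcal R(\mu)/\mathcal R(-1)}{1+\mu}=\sum_l\frac{\gamma_l}{1+\mu/\Lambda_l}.$$
The error bound follows at once. The residue of $\mathcal R$ at $-\Lambda_l$ has absolute value
$$\frac{\prod_j(\sqrt{\Lambda_j}+\sqrt{\Lambda_l})^2}{2\prod_{j\ne l}|\Lambda_j-\Lambda_l|}\le\frac{4\Lambda(8J)^J}{l!(J-l)!}.$$
Dividing it by $\mathcal R(-1)\Lambda_l(\Lambda_l-1)$ gives $|\gamma_l|$. Hence $\sum_l|\gamma_l|\le4(16e)^J/(\Lambda-1)\le44^J$. ∎

**Lemma S.7.** *Let $A=2\zeta+8$ and $\Gamma\ge1$. Suppose that $\widehat V(u,v)$ is computed from one unlabelled block and is supported on its observed cells. Suppose also that, for all $u,v\in[0,\kappa]$,*
$$\|\widehat V\|\le\Gamma,\qquad\|\mathbb E\widehat V-V\|\le n^{-A}.$$
*Then conclusions (i) and (ii) of Theorem 4 hold with $H$ replaced by $\lceil\Gamma^2n^{2\zeta+9}\rceil$.*

*Proof.* We have
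$$\log\det(I+K)=\int_0^1\frac{N-\operatorname{tr}V(su,sv)}{s}\,ds.$$
The integrand is nonnegative and decreases from $\operatorname{tr}K\le2\kappa N$. So the Riemann sum in Step (c) of Algorithm 1 has error at most $2\kappa N/G$. It follows that, on $\Theta$,
$$|\mathbb E\widehat{\mathcal L}-\mathcal L|\le n^{3-A},\qquad|\widehat{\mathcal L}|\le n^3\Gamma.$$

Take difference quotients of $\widehat{\mathcal L}$ with step $n^{-A/2}$, directed so as to stay in $\Theta$. Each coordinate has bias at most $3n^{3-A/2}=3n^{-\zeta-1}$ and size at most $2n^{\zeta+7}\Gamma$. This proves (i).

For (ii), divide $\Theta$ into polynomially many boxes of diameter at most $n^{-\zeta-4}$. At the centre of each, average $\widehat{\mathcal L}$ over $\lceil\Gamma^2n^{2\zeta+9}\rceil$ blocks. By Hoeffding's inequality, each average is within $n^{-\zeta-1}$ of its mean except with probability $2e^{-n/2}$.

Outside the union of these events, the resulting piecewise constant function $\widetilde{\mathcal L}$ is uniformly within $3n^{-\zeta-1}$ of $\mathcal L$. Output a draw from the density proportional to the prior times $e^{\widetilde{\mathcal L}}$. The error is $O(n^{-\zeta-1})$. ∎

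### S4.2 Completion of the Proof

Let $u,v\le\kappa$. By Lemma S.6, $V(u,v)$ is within $2n^{-A-1}$ of $\sum_l\gamma_lV(u/\Lambda_l,v/\Lambda_l)$.

Apply Lemma S.5 to each term. Then apply it to each thinned pattern with the roles of rows and columns exchanged. This is permitted because the lemma restricts only one of the two ratios. Since $\omega J\kappa/\Lambda=10^{-9}$, the total additional error is at most
$$44^J(1+n11^J)\,4n^5(363\cdot10^{-9})^{J/2}\le8n^6e^{-J}.$$

The first $R_i$ rows of a uniform permutation form an independent sample at rate $t_i$, and likewise for columns. The expression just obtained is therefore $\mathbb E\widehat V$, apart from the terms set to zero in Step (a).

The absolute values of the weights in Step (b) sum to at most
$$44^J(n11^J)^2\le\Gamma:=n^2e^{9J}.$$
Since $\|V_{ij}\|\le1$, we have $\|\widehat V\|\le\Gamma$. Also $\mathbb P(R_i>k)\le(ent_i/k)^k\le2^{-k}$. So the dropped terms add bias at most $2^{1-k}\Gamma\le2n^2e^{-4J}$.

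The three errors sum to at most $n^{-A}$. Lemma S.7 now proves the theorem. ∎

## S5 Proof of Theorem 5

*Parts (i) and (ii).* In Section S1.1, replace the core by a diagonal with $x=1$ and $y=0$. Take
$$m=\lfloor d/2\rfloor,\qquad\ell=\lfloor c_0\sqrt{m/\kappa}\log n\rfloor,\qquad M=\lfloor n/(2mL)\rfloor.$$
Every line has at most $d$ observations. The diagonal contributes $n_0/(1+u+v)$ to $\mathcal I$ and nothing to $h$.

On the fixed box, $\min(u,v)\ge1/\kappa$. The calculation in Section S1.3 therefore gives $z\ge n^{0.1}$ throughout the box. So the two posteriors are at distance $1-o(1)$.

Lemma S.3 is unchanged. It proves (i) whenever $2k<\ell$. If $k\le cn/d^2$ with $c$ small enough, it bounds the distance between the crosses by
$$n(2dk/n)^\ell\le n(k/n)^{\ell/2}\le(k/n)^{\ell/4}.$$
Error at most $1/4$ on both tables then requires $T\ge\frac14(n/k)^{\ell/4}$. This proves (ii).

*Part (iii).* The spectrum of $K$ lies in $[0,\Lambda]$, where now $\Lambda=2\kappa d$. Take $A=10$ and $J=\lceil(A+1)\sqrt\Lambda\log n\rceil$. With $\mathsf T_J$ the Chebyshev polynomial, define
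$$p(\mu)=\frac{1-\mathsf T_J(1-2\mu/\Lambda)/\mathsf T_J(1+2/\Lambda)}{1+\mu}=\sum_{j<J}p_j(\mu/\Lambda)^j.$$
On $[0,\Lambda]$, this polynomial is within $2e^{-J/\sqrt\Lambda}\le n^{-A}$ of $1/(1+\mu)$.

By the Bernstein–Walsh inequality, a polynomial of degree at most $J$ that is bounded by $2$ on $[0,1]$ is bounded by $2\cdot7^J$ on the unit circle. Cauchy's estimate then gives $|p_j|\le2\cdot7^J$.

Each entry of $K^j$ is a sum of nonnegative weights over sequences of $j+1$ observed cells. Such a sequence uses at most $J$ rows and $J$ columns. Its probability of lying in the block depends only on these two counts, and is at least $(k/2n)^{2J}$ when $k\ge2J$.

Sum over the sequences in the block, dividing each weight by this probability. This gives an unbiased estimate of $K^j$ whose entries lie between $0$ and those of $(2n/k)^{2J}K^j$. Its norm is therefore at most $(2n/k)^{2J}\Lambda^j$.

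Substituting these estimates into $p(K)$ gives a matrix $\widehat V$ with bias at most $n^{-A}$ and norm at most $2J7^J(2n/k)^{2J}$. Lemma S.7 with $\zeta=1$ completes the proof. ∎
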